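# Optimal Rates for Decentralized Optimization with Norm-Scaled Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAD (Liu et al., 2021) converges linearly under communication compression and is run with a $b$-bit stochastic quantizer scaled by the $\infty$-norm. Its guarantee is free of the dimension $d$ only when $b\ge\frac12\log_2 d-O(1)$. We determine how far this can be improved by any method that forms linear combinations of gradients and quantized messages. For smooth strongly convex objectives on a ring, in high dimension and with $b\ge2$, the optimal number of rounds is

$$\Theta\Big(\sqrt{\kappa_f}\Big(\sqrt{\kappa_g}+\frac{\log d}{b}\Big)\log\frac1\epsilon\Big),$$

where $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the graph. For fixed condition numbers, each bit of accuracy therefore costs $\Theta(\log d)$ bits per coordinate. Quadratics, the usual worst case, are exponentially cheaper: their optimal cost is $\Theta(\log\log d)$. LEAD attains both orders.

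## 1 Introduction

We consider the problem

$$x^*=\arg\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

in which agent $i$ holds $f_i$ and exchanges compressed messages with its neighbors in a network.

Liu et al. (2021) proved that LEAD solves (1) to accuracy $\epsilon$ in

$$O\Big(\big((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g\big)\log\frac1\epsilon\Big)\tag{2}$$

iterations with any unbiased compressor of relative variance $C$. They also compared $b$-bit quantizers scaled by different $p$-norms and selected $p=\infty$. For that quantizer, $C$ has order $\min\{4^{-b}d,\,2^{-b}\sqrt d\}$. Even at the best $b$, the bound (2) thus spends order $\log d$ bits per coordinate each time the error is halved. Yet their experiments, which quantize blocks of 512 coordinates, work well with $b=2$.

The factor $\log d$ could come from the analysis, the algorithm, or the quantizer. The variance is large only for vectors with outlying coordinates, so one might hope that error feedback, momentum, local steps or adaptive tuning would avoid such vectors. We show that they cannot. Our contributions are as follows.

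- We prove that every span method using a $p$-norm $b$-bit quantizer needs $\Omega(\sqrt{\kappa_f}(\sqrt{\kappa_g}+b^{-1}\log d)\log\frac1\epsilon)$ rounds on a ring, even with unlimited local computation.
- We give a matching method for $p=\infty$. In particular, the costs of the network and the quantizer add.
- For quadratics, we prove that every span method with at most $d^{1/10}$ gradient evaluations and messages needs $\Omega(b^{-1}\log\log d\,\log\frac1\epsilon)$ rounds.
- We prove that LEAD attains its uncompressed linear rate, up to a constant factor, on all strongly convex quadratics and all networks once $b\ge\frac12\log_2\log d+O(1)$.

## 2 Related Works

Without compression, the bound $\Omega(\sqrt{\kappa_f\kappa_g}\log\frac1\epsilon)$ follows by splitting Nesterov's quadratic chain between distant agents (Arjevani and Shamir, 2015; Scaman et al., 2017). LEAD is a compressed version of NIDS (Li et al., 2019). Related compressed methods include those of Kovalev et al. (2021), Prox-LEAD (Li et al., 2021) and CEDAS (Huang and Pu, 2023). Their guarantees depend on the compressor only through $C$.

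Existing lower bounds with compression choose a worst-case compressor, typically a random sparsifier (Huang et al., 2022; He et al., 2023; see Yang et al., 2026, for the online setting). They give a penalty linear in $1+C$ and do not apply to a prescribed quantizer. For the quantizer studied here with $b=2$, we have $C\asymp\sqrt d$, while the optimal penalty is $\log d$. The information-theoretic bound $\Omega(d\log\frac1\epsilon)$ of Tsitsiklis and Luo (1987) gives only a constant cost per coordinate and bit of accuracy.

Other encoders do avoid the factor $\log d$. Examples are random rotations (Suresh et al., 2017), Kashin embeddings (Saha et al., 2021), and nonuniform quantization with adaptive encoding (Michelusi et al., 2021). Our results show that some such change of encoder is necessary. We know of no earlier round lower bound that captures the dimension dependence of this quantizer for all span methods.

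Several ingredients are borrowed. Flat regions that hide a direction appear in Woodworth and Srebro (2016), and conditioning a Gaussian matrix on adaptive queries in Simchowitz et al. (2018). Huang et al. (2022) compress residuals repeatedly. Suresh et al. (2017) use sub-Gaussian maxima to control a quantizer's range. Our energy inequality for LEAD is a form of Lemma 1 of Liu et al. (2021).

## 3 Algorithms

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|x\|_P^2=\langle x,Px\rangle$, and $P^\dagger$ for the pseudoinverse. Logarithms are natural unless a base is shown. The letters $c,c'$ and the symbol $\lesssim$ refer to positive absolute constants. Bold capitals are matrices with one row per agent.

**Assumption 1 (Mixing matrix).** The network is connected, and $\mathbf W$ is a primitive, symmetric, doubly stochastic matrix compatible with it.

Put $\beta=\lambda_{\max}(\mathbf I-\mathbf W)$ and $\kappa_g=\beta/\lambda^+_{\min}(\mathbf I-\mathbf W)$. A ring with weights $1/3$ has $\sqrt{\kappa_g}\asymp n$. A ring of two agents means a single edge.

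### 3.1 Span Methods

**The quantizer.** Let $b\ge1$, $p\in[1,\infty]$ and $\delta=2^{1-b}$. Set $Q_p(0)=0$ and otherwise

$$Q_p(v)=\Delta z,\qquad \Delta=\delta\|v\|_p,\qquad z=\lfloor v/\Delta+u\rfloor,\tag{3}$$

where the dither $u$ is uniform on $[0,1)^d$ and is drawn afresh for each message. This has the same law as the quantizer in Appendix C of Liu et al. (2021).

We call $z$ the *code* of the message. Its entries lie in $\mathcal A=\{-2^{b-1},\dots,2^{b-1}\}$, and $|\mathcal A|\le4^b$. Given $v$, the rounding errors are independent, centered and at most $\Delta$ in absolute value. Zero entries stay zero.

**Definition 1 (Span method).** Each agent $i$ has a memory, which is a linear subspace of $\mathbb R^d$ and is initially $\{0\}$.

1. Between rounds, the agent may repeatedly pick $x$ in its memory and add $\nabla f_i(x)$ to it.
2. In a round, the agent picks $v_i$ in its memory. The message $Q_p(v_i)$ is added to its own memory and to those of its neighbors.
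3. Its output is a vector in its memory.

Choices may be random and may depend on everything that any agent has observed so far.

Started at zero, the usual difference-compression, error-feedback, gradient-tracking and accelerated schemes are span methods, under any rule for their scalar parameters. Rotations and coordinatewise operations are excluded, and every use of the quantizer counts as a message.

**LEAD.** With $Q_\infty$ applied to each row and $\mathbf D^0\in\operatorname{Range}(\mathbf I-\mathbf W)$, LEAD iterates

$$\begin{aligned}
\mathbf Y^k&=\mathbf X^k-\eta\nabla\mathbf F(\mathbf X^k)-\eta\mathbf D^k,\qquad
\hat{\mathbf Y}^k=\mathbf H^k+Q_\infty(\mathbf Y^k-\mathbf H^k),\\
\mathbf H^{k+1}&=(1-\alpha)\mathbf H^k+\alpha\hat{\mathbf Y}^k,\qquad
\mathbf D^{k+1}=\mathbf D^k+\tfrac{\gamma}{2\eta}(\mathbf I-\mathbf W)\hat{\mathbf Y}^k,\\
\mathbf X^{k+1}&=\mathbf X^k-\eta\nabla\mathbf F(\mathbf X^k)-\eta\mathbf D^{k+1}.
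\end{aligned}$$

Here $\nabla\mathbf F$ stacks the local gradients, and we absorb LEAD's preliminary gradient step into $\mathbf X^0$. Write $\mathbf X^*=\mathbf 1(x^*)^\top$ and $\mathbf D^*=-\nabla\mathbf F(\mathbf X^*)$.

### 3.2 A Pipelined Accelerated Method

Transmitting a vector accurately before forwarding it would multiply the network and quantization costs. The following span method forwards each message while later ones are still being produced. It uses the path $1,\dots,n$, with agent 1 running Nesterov's method.

**Algorithm 1.** Start with $x_0=y_0=0$ and running sums $s_i=s_i'=0$. Throughout iteration $k$, define

$$\hat y_1=y_k,\qquad \hat y_i=s_{i-1}\ \ (i>1),\qquad \hat g_i=\tfrac1n\nabla f_i(\hat y_i)+s'_{i+1},\qquad s'_{n+1}=0.$$

1. For $T$ rounds, each agent $i<n$ sends $Q_\infty(\hat y_i-s_i)$ and adds it to $s_i$.
2. For $T$ rounds, each agent $i>1$ sends $Q_\infty(\hat g_i-s_i')$ and adds it to $s_i'$.
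3. Agent 1 sets $x_{k+1}=y_k-\hat g_1/L$ and $y_{k+1}=x_{k+1}+\frac{\sqrt{\kappa_f}-1}{\sqrt{\kappa_f}+1}(x_{k+1}-x_k)$.

## 4 Theoretical Analysis

This section states the results. The proofs are in Appendix A.

**Assumption 2 (Objectives).** Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and gradients are exact. We set $\kappa_f=L/\mu$.

An output $x$ is *$\epsilon$-accurate* if $\mathbb E\|x-x^*\|^2\le\epsilon R^2$, where

$$R=\max\Big\{\|x^*\|,\ \frac1{nL}\sum_i\|\nabla f_i(0)\|\Big\}.$$

All our hard instances have $R=\|x^*\|$. Below, $d_0$ is a sufficiently large absolute constant.

**Theorem 1 (Lower bound).** Let $n\ge2$, $b\ge1$, $\kappa_f\ge144$, $\epsilon\le e^{-4}$ and $d\ge\max\{d_0,(\kappa_f\log\frac1\epsilon)^{40}\}$. There are functions satisfying Assumption 2 on the ring of $n$ agents such that, for every $p$, every span method needs at least

$$c\sqrt{\kappa_f}\Big(n+\frac{\log d}{b}\Big)\log\frac1\epsilon$$

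rounds to produce an $\epsilon$-accurate output at any agent.

**Theorem 2 (Matching upper bound).** Let $b\ge2$, $\kappa_f\ge4$ and $\epsilon<1$. Under Assumption 2, Algorithm 1 with a suitable $T$ makes every $\hat y_i$ $\epsilon$-accurate within

$$c'\sqrt{\kappa_f}\Big(n+\frac{\log(d\kappa_f)}{b}\Big)\log\frac{\kappa_f}\epsilon$$

rounds. In the setting of Theorem 1, the two bounds agree up to a constant whenever $\epsilon\le1/\kappa_f$.

**Remark 1.** The hard instance is a chain whose links must be opened in order. Opening a link requires transmitting a vector with a few large entries and many small ones, where the small entries carry almost all of the norm. The large entries set the quantizer's step, and cancelling them takes order $b^{-1}\log d$ messages. Until then the messages are sparse, and the next link is flat on sparse vectors.

A quadratic has no such flat region. It passes an unbiased message along together with its noise, which changes the answer.

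**Theorem 3 (Lower bound for quadratics).** Let $n=2$, $d\ge d_0$, $1\le b\le\frac1{32}\log_2\log d$ and $p\in[1,\infty]$. Consider a span method with $K$ rounds and at most $d^{1/10}$ gradient evaluations and messages in total. There are quadratics satisfying Assumption 2 with $\mu=1$, $L=7$ on which its output obeys

$$\mathbb E\|x-x^*\|^2\ge c\exp\Big(-\frac{c'\,bK}{\log\log d}\Big)\|x^*\|^2.$$

**Theorem 4 (LEAD on quadratics).** Let Assumptions 1–2 hold with quadratic $f_i$, and let $b\ge2$, $d\ge8$. Take $\alpha=\frac12$, $\eta\in(0,1/L]$ and

$$0<\bar\gamma:=\gamma\beta/2\le\min\{1,\ c\,4^b/\log d\}.$$

With $\rho=\min\{\eta\mu,\bar\gamma/\kappa_g\}$, LEAD satisfies

$$\mathbb E\|\mathbf X^k-\mathbf X^*\|^2\le c'\,\frac{nd}{\rho}\Big(1-\frac\rho8\Big)^k\mathcal L^0,$$

where $\mathcal L^0=\|\mathbf X^0-\mathbf X^*\|^2+\frac{2\eta^2}{\gamma}\|\mathbf D^0-\mathbf D^*\|^2_{(\mathbf I-\mathbf W)^\dagger}+\|\mathbf H^0-\mathbf X^*\|^2$.

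**Remark 2.** The Hessians may differ between agents and need not commute. The best admissible parameters give $1/\rho\asymp\kappa_f+(1+4^{-b}\log d)\kappa_g$. At $b=2$ this is $\kappa_f+\kappa_g\log d$, whereas (2) gives $\sqrt d\,\kappa_f\kappa_g$. The experimental choice $\alpha=\frac12$, $\gamma=1$ of Liu et al. (2021) is admissible once $b\ge\frac12\log_2\log d+O(1)$, regardless of $n$, $\kappa_f$ and $\kappa_g$.

**Corollary 1 (Optimal bits per coordinate).** Fix $n=2$ and $\kappa_f\ge144$. Let $d$ be large and $\log d\le\log\frac1\epsilon\le d^{1/50}$. Minimize $bK$ over $b$, $p$ and all span methods that are $\epsilon$-accurate after $K$ rounds and respect the budget in Theorem 3. The minimum is

- $\Theta(\log d\,\log\frac1\epsilon)$ for the class of Assumption 2;
- $\Theta(\log\log d\,\log\frac1\epsilon)$ for its quadratic members.

LEAD attains both orders.

**Remark 3 (Scope).** The quantity $bK$ measures bits under fixed-length coding. Entropy coding may shorten messages, but it does not affect the bounds on rounds. For blockwise quantization, the lower bounds hold with $d$ replaced by the block size, since the instance fits in one block. The constant $d_0$ in our proofs is very large, so these bounds describe growth in $d$ and make no numerical prediction at block size 512.

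## 5 Conclusion

With its own quantizer and the best bit width, LEAD has the optimal dependence on dimension among span methods. Its published cost of $\log d$ bits per coordinate cannot be lowered on the full function class. On quadratics it can be lowered to $\log\log d$ and no further. We have not determined the joint dependence on $d$, $\kappa_f$ and $\kappa_g$ for quadratics, or matching upper bounds for $b=1$ or $p<\infty$.

## Appendix A: Proofs of the theorems

Auxiliary symbols are local to each subsection.

### A.1 Standard facts

**(F1)** Let $N\ge k$. The singular values of an $N\times k$ standard Gaussian matrix are at most $\sqrt N+\sqrt k+t$ and at least $\sqrt N-\sqrt k-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** A GOE matrix $M\in\mathbb R^{d\times d}$ is symmetric with independent centered Gaussian entries, of variance $1/d$ off the diagonal and $2/d$ on it. It satisfies $\|M\|_{\rm op}\le3$ with probability $1-o(1)$.

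Suppose products $Mx$ are revealed for vectors chosen from earlier answers and independent randomness, and let $\mathcal V$ be the span of these vectors. Conditionally on this information, the block of $M$ on $\mathcal V^\perp\times\mathcal V^\perp$ is GOE with the same variances. This follows by induction from orthogonal invariance (cf. Simchowitz et al., 2018).

**(F3)** For affine functions $\ell_1,\dots,\ell_N$ on $\mathbb R^k$, the vector $(\mathbf 1\{\ell_j(a)\ge0\})_j$ takes at most $(N+1)^{k+1}$ values (Dudley, 1978, with Sauer's lemma).

**(F4)** A nonempty polyhedron in $\mathbb R^k$ contains a nonempty affine subspace obtained by turning at most $k$ of its constraints into equalities and dropping the others (Schrijver, 1986, Theorem 8.4).

**(F5)** Martingale differences satisfy $\|\sum_j\xi_j\|_{L_\ell}^2\le(\ell-1)\sum_j\|\xi_j\|_{L_\ell}^2$ for $\ell\ge2$ (Rio, 2009).

**(F6)** Suppose that the vector $\hat g_1$ in step 3 of Algorithm 1 is within $e_k$ of $\nabla f(y_k)$, and put $q=(1-\kappa_f^{-1/2})^{1/2}$. By Schmidt et al. (2011, Proposition 4),

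$$\sqrt{f(x_k)-f(x^*)}\le q^k\Big(\sqrt{2(f(0)-f(x^*))}+\sqrt{2/\mu}\sum_{j<k}q^{-j-1}e_j\Big).$$

### A.2 Two central lemmas

Both lemmas say that a few codes cannot cancel the large entries of a suitable vector.

**Lemma 1 (A vector far from all codes).** Let $r$ be a sufficiently large integer and $bt\le\frac1{25}\log_2r$. There is $s\in[0,1]^r$ whose $\ell_\infty$-distance from the span of any $t$ vectors in $\mathcal A^r$ is at least $r^{-1/5}$.

**Lemma 2 (Gaussian vectors cannot be flattened).** Let $d\ge d_0$, $m=\lfloor d^{1/10}\rfloor$ and $h=(\log d)^{1/8}$. Fix a subspace $\mathcal O\subset\mathbb R^d$ of dimension at most $4m$, and let $G$ be a $d\times m$ standard Gaussian matrix. With probability at least $1-e^{-\sqrt d}$, we have $\|G\|_{\rm op}\le2\sqrt d$ and

$$\|o+G\lambda+y\|_\infty\ge h^2\|\lambda\|$$

for all $o\in\mathcal O$, all $\lambda\in\mathbb R^m$, and all $y\in\mathbb R^d$ whose entries take at most $h$ distinct values.

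### A.3 Proof of Lemma 1

Put $\varepsilon=r^{-1/5}$ and fix one such span $E$. Its dimension is at most $t\le r/2$, so its $\ell_\infty$-ball of radius 2 has an $\varepsilon$-net of size at most $(5/\varepsilon)^{r/2}$.

A point of $[0,1]^r$ within $\varepsilon$ of $E$ is within $2\varepsilon$ of this net. Such points have volume at most $(5/\varepsilon)^{r/2}(4\varepsilon)^r=(80\varepsilon)^{r/2}$.

There are at most $4^{btr}\le(r^{4/25})^{r/2}$ spans. The total excluded volume is therefore at most $(80r^{-1/25})^{r/2}<1$. ∎

### A.4 Proof of Lemma 2

By (F1), the norm bound fails with probability at most $e^{-d/4}$. Take a $1/d$-net of the unit sphere of $\mathbb R^m$ with at most $(3d)^m$ points.

Suppose that the norm bound holds and the inequality fails. After rescaling, there are a net point $\lambda$ and labels $a(j)\in\{1,\dots,\lfloor h\rfloor\}$ for which the system

$$|o_j+(G\lambda)_j+t_{a(j)}|\le2h^2,\qquad j=1,\dots,d,$$

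has a solution $(o,t)\in\mathcal O\times\mathbb R^{\lfloor h\rfloor}$. This space has dimension at most $5m$. By (F4), we may take $(o,t)$ to be the minimum-norm solution of at most $5m$ equalities. Each equality is specified by a row, a label and a sign, so there are at most $(2hd+1)^{5m}$ specifications.

Fix $\lambda$ and a specification, and condition on the rows of $G$ that it uses. This determines $(o,t)$. For every other row, the independent standard Gaussian $(G\lambda)_j$ must lie in a fixed union of at most $h$ intervals of length $4h^2$. The probability of this is at most

$$\mathbb P\big(|N(0,1)|\le2h^3\big)\le1-e^{-3h^6}\le1-d^{-1/4}.$$

The total failure probability is thus at most

$$e^{-d/4}+(3d)^m(2hd+1)^{5m}\exp\big(-(d-5m)d^{-1/4}\big)\le e^{-\sqrt d}.\qquad∎$$

### A.5 Proof of Theorem 1

**The hidden direction.** Set

$$r=\lfloor d^{1/8}\rfloor,\qquad \tau=\Big\lfloor\frac{\log_2r}{75b}\Big\rfloor,\qquad \vartheta=\frac1{\kappa_f}.$$

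The assumption on $d$ gives $\vartheta\ge r^{-1/4}$. Take $s$ from Lemma 1 with $t=3\tau$ (any $s\in[0,1]^r$ if $\tau=0$), and define

$$\tilde w=(s,\ r^{-1}\mathbf 1_{r^4}),\qquad w=\tilde w/\|\tilde w\|.$$

Call the first $r$ coordinates the *head* and the others the *tail*. We have $\|\tilde w\|\ge r$. If a set $S$ contains at most $r^{7/2}$ tail coordinates, the restriction of $w$ to $S$ satisfies

$$\|w_S\|^2\le(r+r^{3/2})/r^2\le2r^{-1/2}\le2\vartheta^2.\tag{4}$$

Split $x$ into cells $x_{[1]},\dots,x_{[N]}$ of $r+r^4$ coordinates each and a remainder, where $N=\lfloor d/(r+r^4)\rfloor\ge\sqrt d/4$.

**The link function.** For a pair of cells $y$, let

$$a=(w,-w)/\sqrt2,\qquad \phi(y)=\langle a,y\rangle-\vartheta\|y\|,\qquad \psi(y)=\tfrac12\max\{\phi(y),0\}^2.$$

The function $\psi$ is $C^1$ and vanishes outside the open convex cone $\{\phi>0\}$. Inside the cone,

$$\nabla^2\psi=\nabla\phi\nabla\phi^\top-\vartheta\frac{\phi}{\|y\|}\Big(I-\frac{yy^\top}{\|y\|^2}\Big)$$

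has eigenvalues in $[-\vartheta,(1+\vartheta)^2]$. Any segment meets the cone in an interval, so these curvature bounds hold globally.

Put $\xi=6/\sqrt{\kappa_f}\le\frac12$, $q=1-\xi$, $\omega=\sqrt{1+q^2}$ and $g=\xi/\sqrt2-\vartheta\omega$. Since $\vartheta=\xi^2/36$, we have $\xi/2\le g\le\xi/\sqrt2$. For $t>0$,

$$\nabla\psi(tw,qtw)=t(c_1w,-c_2w),\qquad c_1=g\Big(\frac1{\sqrt2}-\frac\vartheta\omega\Big),\quad c_2=g\Big(\frac1{\sqrt2}+\frac{\vartheta q}\omega\Big).\tag{5}$$

Let $\nu=c_2/q-c_1$. Then $0<c_1\le1$ and $\xi^2/3\le g\xi/\sqrt2\le\nu\le1$.

**The instance.** Define the links

$$\psi_0=-(\nu+c_1)\langle w,x_{[1]}\rangle,\qquad \psi_j=\psi(x_{[j]},x_{[j+1]})\ \ (0<j<N),\qquad \psi_N=\tfrac{c_1}2\|x_{[N]}\|^2.$$

Let $n'=\lceil n/4\rceil$. The arc $\{1,\dots,n'\}$ owns the even links, and its shift by $\lfloor n/2\rfloor$ owns the odd links. These arcs are disjoint, and their distance is at least $(n-1)/4\ge n/8$. Set

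$$f_i(x)=\frac\nu2\|x\|^2+\frac n{n'}\sum_{j\text{ owned by }i}\psi_j(x).$$

Links of equal parity use disjoint cells, and $n/n'\le4$. So the curvature of $f_i$ lies between $\nu-4\vartheta\ge6/\kappa_f$ and $1+4(1+\vartheta)^2\le6$. Assumption 2 holds with $\mu=6/\kappa_f$ and $L=6$.

The average is $f=\frac\nu2\|x\|^2+\sum_j\psi_j$. By (5) and the choice of $\nu$, its gradient vanishes at $x^*_{[j]}=q^{j-1}w$ with zero remainder. Moreover $R=\|x^*\|$, because $(\nu+c_1)/6\le1\le\|x^*\|$.

**Opening one link.** Link $j$, for $0<j<N$, *opens* when one of its owners first queries a point with $\nabla\psi_j\ne0$. Let $T_j$ be the number of rounds completed by then. Link 0 is open from the start, with $T_0=0$. Until link $j$ opens, all memories vanish on the cells after $j$, since neither gradients nor quantization can create a nonzero entry there. Hence the links open in order.

Put $\bar\tau=\max\{n/8,\tau\}$. We claim that

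$$\mathbb P(T_j<T_{j-1}+\bar\tau)\le\tfrac18.\tag{6}$$

Condition on the history up to the opening of link $j-1$, and consider the period before link $j$ opens. On cell $j$, a gradient at $x$ is a multiple of $x_{[j]}$, plus a multiple of $\tilde w$ if the agent owns link $j-1$. Every vector $v$ in an agent's memory therefore satisfies

$$v_{[j]}=\lambda\tilde w+\sum_l\lambda_l\,z^l_{[j]}.\tag{7}$$

Here the $z^l$ are the codes that the agent has sent or received during this period, and $\lambda=0$ unless it owns link $j-1$. In particular, nonzero entries in cell $j$ need at least $n/8$ rounds to reach an owner of link $j$. This proves (6) when $n/8\ge\tau$.

Now let $n<8\tau$, so that $\tau\ge1$ and $2^b\le r^{1/75}$. Call a tail coordinate of cell $j$ *touched* once some message is nonzero there. During the first $\tau$ rounds, (7) involves at most $3\tau$ codes. Lemma 1, applied to the head, gives

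$$\|v\|_p\ge\|v\|_\infty\ge|\lambda|r^{-1/5}.$$

An untouched coordinate of $v$ equals $\lambda/r$. By (3), quantization makes it nonzero with probability at most $2^{b-1}r^{-4/5}\le r^{-3/4}$.

The expected number of coordinates touched in these rounds is therefore at most $n\tau r^{13/4}$. By Markov's inequality, it exceeds $r^{7/2}$ with probability at most $8\tau^2r^{-1/4}\le\frac18$.

As long as this number is at most $r^{7/2}$, any query by an owner of link $j$ has $x_{[j+1]}=0$ and, by (4), $\langle w,x_{[j]}\rangle\le\sqrt2\vartheta\|x_{[j]}\|$. Thus $\phi\le0$ and the link stays closed. This proves (6).

**Summing over links.** Let $J=\lfloor\frac{\sqrt{\kappa_f}}{48}\log\frac1\epsilon\rfloor$, so that $1\le J\le N/2$. By (6) and Markov's inequality, with probability at least $\frac34$ at most half of the first $J$ links open in fewer than $\bar\tau$ rounds. On this event, $T_J\ge J\bar\tau/2$.

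An output produced earlier vanishes on the cells after $J$. Using $q\ge e^{-2\xi}$, we get

$$\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac{q^{2J}-q^{2N}}{1-q^{2N}}\ge\frac{q^{2J}}2\ge\frac{\sqrt\epsilon}2.$$

Since $\frac38\sqrt\epsilon>\epsilon$, at least $J\bar\tau/2$ rounds are needed. Finally, $\bar\tau\gtrsim n+b^{-1}\log d$. ∎

### A.6 Proof of Theorem 2

**One phase.** In either phase, let $r_j$ be the vector quantized by the agent at distance $j\ge1$ from the receiving end, and put $r_n=0$. A round replaces $r_j$ by $r_j-Q_\infty(r_j)+Q_\infty(r_{j+1})$, whose $\infty$-norm is at most $\delta\|r_j\|_\infty+\|r_{j+1}\|_\infty$.

Hence $\sum_j2^{bj}\|r_j\|_\infty$ contracts by the factor $3\cdot2^{-b}\le2^{-b/5}$ in each round. Choose

$$\varepsilon=\kappa_f^{-3/2}/864,\qquad T=5n+\Big\lceil\frac5b\log_2\frac{\sqrt d}{\varepsilon}\Big\rceil.$$

Then a phase multiplies $\sum_j\|r_j\|$ by at most $\sqrt d\,2^{bn}2^{-bT/5}\le\varepsilon$.

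**The gradient error.** Let $a_k$ and $a_k'$ be the values of $\sum_j\|r_j\|$ after the two phases of iteration $k$. Telescoping gives

$$\|\hat y_i-y_k\|\le a_k,\qquad \Big\|\hat g_1-\frac1n\sum_i\nabla f_i(\hat y_i)\Big\|\le a_k'.$$

So (F6) applies with $e_k=La_k+a_k'$, and $e_0\le\varepsilon LR$. With $t_k=\|y_k-y_{k-1}\|$, we have

$$a_k\le\varepsilon(a_{k-1}+t_k),\qquad a_k'\le\varepsilon\big(a_{k-1}'+L(a_k+a_{k-1}+t_k)\big).$$

Together these give $e_k\le3\varepsilon(e_{k-1}+Lt_k)$.

**The rate.** Take $q\ge1/\sqrt2$ from (F6), and define the nondecreasing sequence

$$B_k=\sqrt{2\kappa_f}\,R+\frac3\mu\sum_{j<k}q^{-j}e_j.$$

By (F6) and Assumption 2, $\|x_k-x^*\|\le q^kB_k$. It follows that $\|y_k-x^*\|\le3q^{k-1}B_k$ and $t_k\le12q^kB_k$. Induction on $k$ gives $e_k\le72\varepsilon Lq^kB_k$, and hence $B_{k+1}\le(1+\frac1{4\sqrt{\kappa_f}})B_k$.

Since $q\le1-\frac1{2\sqrt{\kappa_f}}$, we conclude that

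$$\|\hat y_i-x^*\|\le6q^kB_k\le6\sqrt{2\kappa_f}\,R\Big(1-\frac1{4\sqrt{\kappa_f}}\Big)^k.$$

Each iteration takes $2T$ rounds, which gives the stated bound. ∎

### A.7 Proof of Theorem 3

We divide time into epochs and show that the codes sent in an epoch belong to a short list that does not depend on the unexplored parts of the Hessians. No entry of that list permits more than a constant factor of progress.

**The instance.** Let $M_1,M_2$ be independent GOE matrices, fix a unit vector $g$, and set

$$f_i(x)=\tfrac12\langle x,(4I+M_i)x\rangle-\langle g,x\rangle,\qquad A=8I+M_1+M_2.$$

For a subspace $\mathcal U$, put $\Phi(\mathcal U)=\min_{x\in\mathcal U}\|Ax-2g\|$.

Let $\mathcal E$ be the event that $\|M_1\|_{\rm op},\|M_2\|_{\rm op}\le3$ and that the part of $Ag$ orthogonal to $g$ has norm at least 1. It has probability $1-o(1)$. On $\mathcal E$, Assumption 2 holds with $\mu=1$ and $L=7$, and

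$$Ax^*=2g,\qquad \tfrac17\le\|x^*\|\le1,\qquad \Phi(\operatorname{span}g)\ge\min_t\max\{|t|,2-14|t|\}=\tfrac2{15}.$$

We do not condition on $\mathcal E$. If the method is undefined on some history, we let it stop querying and send zeros.

**Epochs.** Take $m$ and $h$ from Lemma 2. An epoch consists of $\tau=\lfloor\log_2h/(4b)\rfloor\ge1$ rounds and the accompanying local computation. Pad the last epoch with zero messages. An epoch contains $2\tau$ codes, and $|\mathcal A|^{2\tau}\le h$.

At the start of an epoch, let $\mathcal S$ be the span of $g$ and both memories, so that $\dim\mathcal S\le m+1$. For the analysis, reveal both matrices on $\mathcal S$ and condition on the history. Put $\mathcal O=\mathcal S+M_1\mathcal S+M_2\mathcal S$, which has dimension at most $4m$.

**Step 1: the form of the memories.** Consider a query $x$ to $M_i$, and let $\mathcal V$ be the subspace on which $M_i$ has been revealed. If $x\notin\mathcal V$, let $\tilde x$ be its normalized component orthogonal to $\mathcal V$.

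By (F2), the projection of $\sqrt d\,M_i\tilde x$ onto $(\mathcal V+\operatorname{span}x)^\perp$ is standard Gaussian on that space. Complete it with independent noise to a standard Gaussian vector $G_l\in\mathbb R^d$. This vector is independent of the past, and

$$M_ix\in\mathcal V+M_i\mathcal V+\operatorname{span}\{x,G_l\}.$$

Collect the vectors $G_l$ of the epoch, padded with independent ones, into a $d\times m$ standard Gaussian matrix $G$. By induction, every vector in either memory during the epoch has the form

$$v=o+G\lambda+y,\tag{8}$$

where $o\in\mathcal O$ and $y$ is a combination of the epoch's earlier codes. Only columns of $G$ that have already been generated are used. The entries of $y$ take at most $|\mathcal A|^{2\tau}\le h$ values.

**Step 2: a short list of codes.** Suppose that $v\ne0$ is quantized with step $\Delta$, dither $u$ and code $z$. Choose the representation (8) before $u$ is drawn, and put $a=(o+y)/\Delta$. On the event of Lemma 2,

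$$\frac{\|\lambda\|}{\Delta}\le\frac{2^{b-1}}{h^2}\le\frac1h,\qquad\text{so}\qquad \|v/\Delta-a\|_1=\frac{\|G\lambda\|_1}{\Delta}\le\frac{2d}h.$$

Given the past, the events $z_j\ne\lfloor a_j+u_j\rfloor$ are independent, with probabilities at most $|v_j/\Delta-a_j|$. By Hoeffding's inequality, their number exceeds $\|v/\Delta-a\|_1+d/h$ with probability at most $e^{-2d/h^2}$.

Outside these failure events, $z$ differs in at most $3d/h$ entries from the vector $\lfloor a+u\rfloor$ clipped to $\mathcal A$. A zero message satisfies this with $a=z=0$.

Given the earlier codes, $a$ ranges over a subspace of dimension at most $5m$. For a fixed $u$, (F3) allows at most $(2^bd+1)^{5m+1}$ clipped vectors. The number of candidates for $z$ is therefore at most

$$(2^bd+1)^{5m+1}\sum_{l\le3d/h}\binom dl|\mathcal A|^l=\exp\Big(O\Big(\frac{d\log h}h\Big)\Big).$$

Apply this to the $2\tau\le\log_2h$ messages in turn. Except with probability $2e^{-\sqrt d}$, the epoch's tuple of codes belongs to a list $\mathcal Z$ with

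$$|\mathcal Z|\le\exp\big(O(d\log^2h/h)\big)\le e^{d/20}.$$

The list is determined by $\mathcal O$ and the epoch's dithers. These dithers are independent of $M_1$ and $M_2$.

**Step 3: progress for a fixed tuple.** Condition on the history at the start of the epoch and on the epoch's dithers only. Fix a tuple in $\mathcal Z$, let $\mathcal Y$ be the span of $\mathcal S$ and this tuple, and put

$$\mathcal K_i=\sum_{t=0}^mM_i^t\,\mathcal Y.$$

Then $\dim\mathcal K_i\le d^{1/4}$. If this tuple is the one sent, the memory of agent $i$ stays inside $\mathcal K_i$ throughout the epoch.

We claim that each of the pairs $(\mathcal U,\mathcal T)=(\mathcal S,\mathcal K_1)$ and $(\mathcal K_1,\mathcal K_1+\mathcal K_2)$ satisfies, except with probability $e^{-d/10}$,

$$\|Ax-2g\|\ge\tfrac12\operatorname{dist}(x,\mathcal U)\qquad\text{for all }x\in\mathcal T.\tag{9}$$

For the first pair, condition also on all of $M_1$. This determines $\mathcal T$ and

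$$\mathcal N=(\mathcal T+M_1\mathcal T+M_2\mathcal U)^\perp,$$

while $M_2$ has been revealed only on $\mathcal U$. Write $x=x_0+x_1$ with $x_0\in\mathcal U$ and $x_1\in\mathcal T\cap\mathcal U^\perp$. The projection of $Ax-2g$ onto $\mathcal N$ equals that of $M_2x_1$.

The spaces $\mathcal N$ and $\mathcal T\cap\mathcal U^\perp$ are mutually orthogonal subspaces of $\mathcal U^\perp$. By (F2), the block of $M_2$ between them has independent $N(0,1/d)$ entries. It has $d-O(d^{1/4})$ rows and $O(d^{1/4})$ columns, so (F1) gives (9).

For the second pair, exchange the roles of the matrices. Condition on all of $M_2$, and reveal $M_1$ on $\mathcal K_1$ by successive adaptive queries. The same argument then applies.

On $\mathcal E$, inequality (9) gives

$$\Phi(\mathcal U)\le\|Ax-2g\|+14\|x_1\|\le29\|Ax-2g\|,$$

and hence $\Phi(\mathcal T)\ge\Phi(\mathcal U)/29$.

**Step 4: conclusion.** Take a union bound over $\mathcal Z$ and over the at most $m+1$ epochs. With probability $1-o(1)$, the event $\mathcal E$ holds and every epoch reduces $\Phi(\mathcal S)$ by a factor of at most $29^2$. There are at most $K/\tau+1$ epochs, so the output satisfies

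$$\|x-x^*\|\ge\frac{\|Ax-2g\|}{14}\ge\frac{29^{-2(K/\tau+1)}}{105}\,\|x^*\|.$$

By averaging, there is a fixed pair $(M_1,M_2)$ in $\mathcal E$ for which this holds with probability at least $\frac12$. The theorem follows from $\tau\ge\log_2\log d/(64b)$. ∎

### A.8 Proof of Theorem 4

Regard matrices as vectors in $\mathbb R^{nd}$, and define

$$x^k=\mathbf X^k-\mathbf X^*,\quad y^k=\mathbf Y^k-\mathbf X^*,\quad w^k=\eta(\mathbf D^k-\mathbf D^*),\quad v^k=\mathbf Y^k-\mathbf H^k,\quad e^k=\hat{\mathbf Y}^k-\mathbf Y^k.$$

Let $A=\eta\operatorname{diag}(\nabla^2f_i)$, $P=I-A$ and $B=\frac\gamma2(\mathbf I-\mathbf W)\otimes I_d$. Then $\eta\mu I\preceq A\preceq I$, $0\preceq B\preceq\bar\gamma I\preceq I$, and $w^k\in\operatorname{Range}(B)$. LEAD becomes

$$y^k=Px^k-w^k,\qquad x^{k+1}=y^k-B(y^k+e^k),\qquad w^{k+1}=w^k+B(y^k+e^k),\tag{10}$$

$$v^{k+1}=\tfrac12(v^k-e^k)+y^{k+1}-y^k.\tag{11}$$

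Put $r=\sqrt{1-\rho/8}\ge0.93$.

**Step 1: energy.** Define

$$V^k=\|x^k\|^2+\|w^k\|_{B^\dagger}^2,\qquad U^k=\|x^k\|_A^2+\|w^k\|^2+\|y^k\|_{B-B^2}^2,$$

and note that $U^k\ge\rho V^k$. When $e^k=0$, expanding (10) and using $P^2\preceq P$ gives

$$V^{k+1}=\|Px^k\|^2+\|w^k\|_{B^\dagger}^2-\|w^k\|^2-\|y^k\|_{B-B^2}^2\le V^k-U^k.$$

So a noiseless trajectory satisfies $V^{k+1}\le r^2V^k-\frac78U^k$, and telescoping yields

$$\sum_{k\ge1}r^{-2k}U^k\le\tfrac87V^1.\tag{12}$$

The noise shifts $(x^{k+1},w^{k+1})$ by the conditionally centered vector $(-Be^k,Be^k)$. Therefore

$$\mathbb EV^{k+1}\le(1-\rho)\,\mathbb EV^k+2\,\mathbb E\|e^k\|^2.\tag{13}$$

**Step 2: the noise reaching one coordinate.** Let $\bar y^k$ be the noiseless trajectory from the same initial state. By linearity, there are deterministic matrices $G_t$ with

$$y^k-y^{k-1}=\bar y^k-\bar y^{k-1}+\sum_{j<k}G_{k-j}e^j.$$

We claim that every vector $\xi$ satisfies

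$$\sum_{t\ge1}r^{-2t}\|G_t^\top\xi\|^2\lesssim\bar\gamma\|\xi\|^2.\tag{14}$$

Use formal power series $y(s)=\sum_ky^ks^k$, and set

$$D=(1-s)(I-sP),\qquad N=s\big(I+(1-s)P\big).$$

Eliminate $x$ from (10) and take $w^0=0$. This gives

$$(D+NB)\,y(s)=(1-s)y^0-NB\,e(s).$$

Thus $F=(1-s)(D+NB)^{-1}$ maps $y^0$ to its noiseless trajectory, and $\sum_tG_ts^t=-FNB$.

The matrices $D$ and $N$ are symmetric and commute, so $(D+NB)N=N(D+BN)$. This identity shows that $FN$ is symmetric. Consequently,

$$\sum_tG_t^\top\xi\,s^t=-BFN\xi=-sBF(I+P)\xi+s^2BFP\xi.\tag{15}$$

It remains to bound $By^k$ along a noiseless trajectory with $y^0=\zeta$ and $w^0=0$. For such a trajectory,

$$\|By^0\|^2\le\bar\gamma\|\zeta\|^2,\qquad V^1=\|(I-B)\zeta\|^2+\|\zeta\|_B^2\le\|\zeta\|^2.$$

For $k\ge1$,

$$\|By^k\|^2\le\bar\gamma\|y^k\|_B^2=\bar\gamma\big(\|y^k\|_{B-B^2}^2+\|w^{k+1}-w^k\|^2\big)\le2\bar\gamma(U^k+U^{k+1}).$$

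By (12), $\sum_kr^{-2k}\|By^k\|^2\lesssim\bar\gamma\|\zeta\|^2$. Applying this to the two terms in (15) proves (14).

**Step 3: the range of the quantizer.** Let $\ell=\log d\ge2$. Fix a horizon $K$ and define the finite quantity

$$M=\max_{k\le K}\max_i\ r^{-k}\,\big\|\,\|v_i^k\|_\infty\big\|_{L_\ell}.$$

Ordered by time and then by position, the entries of $e^0,e^1,\dots$ are martingale differences. The entries of $e_i^j$ are bounded by $\delta\|v_i^j\|_\infty$. For a coordinate vector $\xi$ and $k\le K$, (F5) and (14) give

$$\Big\|\sum_{j<k}\langle G_{k-j}^\top\xi,e^j\rangle\Big\|_{L_\ell}^2\le\ell\delta^2M^2\sum_{j<k}r^{2j}\|G_{k-j}^\top\xi\|^2\lesssim\ell\delta^2\bar\gamma\,r^{2k}M^2.$$

Taking the maximum over the $d$ coordinates of one agent costs a factor of at most $d^{1/\ell}=\exp(1)$ in $L_\ell$.

Step 1 gives $\|\bar y^k\|\le2r^k\sqrt{V^0}$. We also have $V^0\le\mathcal L^0$ and $\|v^0\|\le3\sqrt{\mathcal L^0}$. Since $\delta\le\frac12$, the first term of (11) satisfies $\frac12\|v_i^k-e_i^k\|_\infty\le\frac34\|v_i^k\|_\infty$. Hence, for an absolute constant $c_0$,

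$$M\le\Big(\frac3{4r}+c_0\delta\sqrt{\bar\gamma\log d}\Big)M+c_0\sqrt{\mathcal L^0}.$$

If the constant $c$ in the theorem is small enough, the bracket is at most $0.9$. Then $M\lesssim\sqrt{\mathcal L^0}$ for every $K$, and so $\mathbb E\|e^k\|^2\lesssim nd\,r^{2k}\mathcal L^0$.

Substitute this into (13). Since $r^2-(1-\rho)=7\rho/8$, we obtain $\mathbb EV^k\lesssim(nd/\rho)\,r^{2k}\mathcal L^0$. ∎

### A.9 Proof of Corollary 1

**Upper bounds.** Run LEAD from zero with $\mathbf W=\frac12\mathbf 1\mathbf 1^\top$ and $\eta=1/L$. For general objectives, take $b=\lceil\frac12\log_2d\rceil$. Then $C\le4^{-b}d\le1$, and (2) gives $K=O(\log\frac1\epsilon)$.

For quadratics, take $\alpha=\frac12$, $\gamma=1$ and $b=\frac12\log_2\log d+O(1)$. Here $\mathcal L^0=O(R^2)$, so Theorem 4 gives $K=O(\log\frac d\epsilon)=O(\log\frac1\epsilon)$. Both runs respect the budget.

**Lower bounds.** The general bound is Theorem 1. For quadratics with $b\le\frac1{32}\log_2\log d$, use Theorem 3.

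For larger $b$ it suffices to show $K=\Omega(\log\frac1\epsilon)$, which is the classical chain bound. To see that it survives quantization, take $\vartheta=0$ and $\psi(y)=\frac12\langle a,y\rangle^2$ in Section A.5. The instance is then quadratic. The distance argument alone gives $T_j\ge T_{j-1}+1$, and the final estimate of that section applies unchanged. ∎
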